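# THE CRITICAL DISCOUNT OF PROCESS COHERENCE: WHEN CONSENSUS BOOTSTRAPS FROM ZERO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Process Coherence trains a policy without labels by rewarding step-wise agreement among its own rollouts, with step $t$ discounted by $\gamma^t$. Existing theory shows that this reward supplies a signal when the valid trajectory is exponentially rare, but not that the signal leads to that trajectory. We show that the discount decides the outcome, and that its critical value is, to leading order, the per-step accuracy $\eta$ of the base policy. Let $\gamma=\eta^\theta$ with $\eta$ close to $1$, and consider tabular mirror ascent. For $\theta>1$, training raises pass@1 from as little as $\eta^T$ to $1-1/T$ with $\mathcal O(T\log T)$ independent rollouts, in groups whose size depends on neither the horizon $T$ nor the number of actions. For $\theta<1$, there are tasks on which the same algorithm never improves pass@1 by more than a constant factor. For exact consensus we also prove that no other weighting of the steps avoids the threshold. With bounded step sizes, the best weighting needs $\eta^{-(1+o(1))T}$ rounds, the same exponential that Process Coherence removes from the group size. Discounting combined with advantage standardization needs only $\mathcal O(T)$ rounds.

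## 1 INTRODUCTION

A model that takes each step correctly with probability $\eta$ completes a task of length $T$ with probability $\eta^T$. On long tasks, its sampled groups contain no correct solution.

**The Problem.** Anonymous (2027) address this cold start with *Process Coherence*, a discounted sum of step-wise log-consensus rewards. They prove that two valid samples appear at one step in a group of size $\Theta(1/\eta)$ under a branching simulator, whereas matching whole trajectories takes $\Theta(\eta^{-T})$. They treat the discount as a practical adjustment, and they regard the simulator as essential for sequential tasks. These results concern one group drawn from the initial policy. We ask about the whole training run: *for which discounts does Process Coherence learn the valid trajectory, and at what cost?*

**The Idea of the Solution.** Let $\epsilon=1-\eta$. Suppose the first step leads with probability $\epsilon$ into a flawed but perfectly consistent loop. The valid branch starts far ahead, but most of its mass lies on trajectories that err later. If training removes those trajectories before it settles the first step, the loop takes the lead.

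The valid prefix becomes rarer than the loop at the depth $m$ where $\eta^m\approx\epsilon$. The total reward weight beyond that depth is $\gamma^m/(1-\gamma)$, which has order $\epsilon^{\theta-1}$. The first step is therefore settled in time when $\theta>1$ and too late when $\theta<1$.

**Theoretical Justification.** We make this argument rigorous by comparing each wrong action with the next $m$ valid actions taken together. Our contributions are:

1. **A Sharp Threshold.** The finite-group reward, computed from independent rollouts, succeeds on every task for $\theta>1$ and can fail forever for $\theta<1$ (Theorem 1). No simulator is needed.
2. **An Explicit Guarantee.** For exact consensus, we give a horizon-free condition that applies at every accuracy level and allows many valid solutions (Theorem 2). With a single valid trajectory and standardized advantages, $\mathcal O(T)$ rounds suffice, even under a fixed KL penalty (Corollary 3).
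3. **A Barrier for All Weightings.** For a broad class of consensus rewards, step weights that always succeed must decay exponentially (Theorem 4). The logarithmic reward attains the optimal rate, which depends doubly logarithmically on the number of actions (Corollary 5).

**Related Work.** *Coherence games* and their Minimax reward come from Mohri et al. (2026a;b), and Anonymous (2027) introduce the discounted process reward.

*Sharpening* (Huang et al., 2025) targets the most likely complete response, at a cost governed by its initial probability. That paper also notes that this response can differ from the greedy one. Fu et al. (2026) analyze iterated self-rewarding. *Majority-based training* converges to the initial plurality in the models of He et al. (2026) and Hwang & Hwang (2026). In our setting the valid trajectory can be exponentially less likely than the mode, so convergence to the mode is a failure.

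*Supervised process rewards* remove the exponential dependence on the horizon (Mousavi-Hosseini & Erdogdu, 2026; Liu et al., 2026), but they query a verifier of prefixes. To our knowledge, ours is the first such guarantee for training on a consensus reward without a verifier, and the first threshold for when one is possible.

Several ingredients have precedents. Low-entropy errors can capture the mode of a sequence model (Yoshida et al., 2024). Short horizons regularize planning (Jiang et al., 2015), and Wang et al. (2026) report that discounting weakens a feedback loop favoring repetition in distillation. Geometrically increasing steps are used in policy mirror descent by Xiao (2022). Vojnovic & Yun (2025) observe that standardization rescales the KL penalty.

## 2 PROBLEM FORMULATION

**Tasks.** There are $A\ge2$ actions. A trajectory is $\tau=(a_0,\dots,a_{T-1})$, and its state at step $t$ is the prefix $\tau_t=(a_0,\dots,a_{t-1})$. A policy $\pi$ is a distribution on trajectories, and $\pi(s)$ is the probability of the prefix $s$.

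An *$\eta$-task* is a base policy $\pi_0$ and a valid trajectory $\tau^*$ whose prefixes $s_0,\dots,s_T$ satisfy
$$\pi_0(s_{t+1})\ge\eta\,\pi_0(s_t)\qquad(0\le t<T).$$
The policy is arbitrary after an error, and pass@1 is $\pi(\tau^*)$. We write $\epsilon=1-\eta$ and $\lambda=\log(1/\epsilon)$, and set $s_t=s_T$ for $t>T$.

**Illustrative example.** The *trap task at step $t$* is the following $\eta$-task.

- Before step $t$, the policy follows $\tau^*$ deterministically.
- At each $s_j$ with $j\ge t$, it takes the valid action with probability $\eta$ and one fixed wrong action otherwise.
- An error at step $t$ is followed by a deterministic continuation. This trajectory is the *trap* $\tau^\circ$.
- A first error at any later step is followed by uniformly random actions.

Thus $\pi_0(\tau^\circ)=\epsilon$ and $\pi_0(\tau^*)=\eta^{T-t}$.

## 3 ALGORITHMIC FRAMEWORK

### 3.1 EXACT AND SAMPLED CONSENSUS

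Let $\pi_n$ be the policy in round $n$. The *exact* process reward is
$$R_n(\tau)=\sum_{t<T}\gamma^t\log\pi_n(a_t\mid\tau_t).\tag{1}$$
For $\gamma=1$ this equals $\log\pi_n(\tau)$, so undiscounted process consensus coincides with consensus on whole trajectories.

For the *sampled* reward, draw $K$ independent rollouts from $\pi_n$, and let $N_n(s)$ count those passing through $s$. A trajectory is scored against these peers by
$$R_n(\tau)=\sum_{t<T}\gamma^t\,c\big(N_n(\tau_{t+1}),N_n(\tau_t)\big).\tag{2}$$
We require three properties of the lookup $c$, with a constant $B\ge1$ independent of $K$:

- **(a)** $c(X,N)$ is non-decreasing in $X$, and $-B\log K\le c\le0$.
- **(b)** $p\,\big|\mathbb E_{X\sim\mathrm{Bin}(N,p)}c(X,N)-\log p\big|\le B/N$ for $1\le N\le K$ and $0<p\le1$.
- **(c)** $c(0,0)\le-1$.

Equation (2) is Equation (6) of Anonymous (2027), up to scale. Their Theorem 15 gives (a) and (b) for the constrained Minimax lookup. Their floor $-\Theta(\log K)$ for isolated trajectories gives (c) for large $K$.

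### 3.2 THE POLICY UPDATE

We use the tabular mirror step with step size $h_n>0$ and KL weight $b_n\in[0,1]$:
$$\pi_{n+1}(\tau)\propto\pi_n(\tau)^{1-b_n}\,\pi_0(\tau)^{b_n}\,e^{h_nR_n(\tau)}\quad\text{on the support of }\pi_0.\tag{3}$$
As in Theorem 16 of Anonymous (2027), the reward is evaluated at every outcome. When $b_n=0$, the sampled update changes at most $KT$ conditional distributions, because (2) is constant below each unvisited state.

The steps are *standardized* if $h_n=h/\sigma_n$, where $\sigma_n^2=\mathrm{Var}_{\pi_n}[R_n]$. This is the population form of the normalization in GRPO (Shao et al., 2024). If $\sigma_n=0$, any $h_n$ gives the same update.

Unrolling (3) gives $\pi_n\propto\pi_0\exp(\sum_{i<n}\omega_{i,n}R_i)$, where $\omega_{i,n}=h_i\prod_{i<j<n}(1-b_j)$. We write
$$U_n=\sum_{i<n}h_i,\qquad u_n=\sum_{i<n}\omega_{i,n}\le U_n,\qquad\text{so that}\quad u_{n+1}=(1-b_n)u_n+h_n.$$

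## 4 THEORETICAL ANALYSIS AND FUNDAMENTAL LIMITS

All proofs are in Appendix B.

### 4.1 THE CRITICAL DISCOUNT

**Theorem 1 (Sharp Threshold for Bootstrapping).** *Fix $\theta>0$ with $\theta\ne1$. Let $\epsilon$ be sufficiently small in terms of $\theta$ and $B$, and let $T\ge\epsilon^{-3}$. Run (3) on the sampled reward (2) with*
$$\gamma=\eta^\theta,\quad K=\lceil\epsilon^{-5}\rceil,\quad b_n=0,\quad h_n=h(1+h)^n,\quad 0<h\le\frac{\epsilon^3}{4\log T}.$$

1. *If $\theta>1$, there is $n^*=\mathcal O(\epsilon T/h)$ such that, on every $\eta$-task with any number of actions, $\pi_{n^*}(\tau^*)\ge1-1/T$ with probability at least $1-1/T$.*
2. *If $\theta<1$, there is an $\eta$-task with $\pi_0(\tau^*)=\eta^T$ on which, with probability at least $1-1/T$,*
$$\pi_n(\tau^*)\le(e/\epsilon)\,\eta^T\quad\text{for every }n.$$

With the largest permitted $h$, Part (1) uses $\mathcal O(\epsilon^{-7}T\log T)$ rollouts. Independent rollouts suffice because training makes the early steps nearly deterministic, so the group reaches each later step together.

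The threshold cannot be read from the initial reward. For any fixed $\theta>0$ and small $\epsilon$, $\tau^*$ is the unique maximizer of the exact reward $R_0$ on every $\eta$-task. From step $t$ onward it collects at least $\gamma^t\log\eta/(1-\gamma)=-(1/\theta+o(1))\gamma^t$, while a trajectory that first errs at $t$ collects at most $-\lambda\gamma^t$. The failure comes from recomputing the consensus during training.

### 4.2 EXPLICIT GUARANTEES AND STANDARDIZATION

The next theorem allows any set of valid trajectories. A state is valid if it is a prefix of one of them, and an action is valid if it leads to a valid state.

**Theorem 2 (Horizon-Free Improvement).** *Suppose that at every non-terminal valid state, some valid action has $\pi_0$-probability at least $\eta$ and each invalid action has probability at most $\delta$. Let $0<\gamma<1$, and suppose that for some integer $m\ge1$,*
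$$D:=\log\frac{\eta^m}{\delta},\qquad H:=\frac{\gamma^m\log A}{1-\gamma},\qquad\Delta:=D-H>0.\tag{4}$$
*Run (3) on the exact reward (1), with any steps satisfying $b_iu_i\le\Delta h_i/(2D)$ for $i<n$. Then every invalid action $a$ at a valid state $s$ of length $t$ satisfies*
$$\pi_n(a\mid s)\le\exp(-\Delta\gamma^tU_n/2).$$

The step condition is vacuous without a KL penalty. A plurality $\eta>\delta$ is enough for (4) to hold at small $\gamma$. For example, $\eta=0.9$, $\delta=0.1$ and $A=10^5$ admit $\gamma=0.75$, with $m=20$, at every horizon.

**Corollary 3 (Linear Time under Standardization).** *Assume (4) with $\delta=\epsilon$, and put $C=2A(1+8/\Delta)/(1-\gamma)^2$. Use the exact reward, standardized steps with any $h>0$, and a constant KL weight $b\le\min\{1,\Delta h/(2CD)\}$. Then every $\eta$-task has $\pi_n(\tau^*)\ge1-1/T$ after $\mathcal O(T)$ rounds, where the constant is independent of $T$.*

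### 4.3 FUNDAMENTAL LIMITS AND NECESSITY OF DISCOUNTING

We next ask whether another weighting, or another measure of agreement, does better. Consider
$$R_n(\tau)=\sum_{t<T}w_t\,f\big(\pi_n(a_t\mid\tau_t)\big).\tag{5}$$
The weights $w_t\ge0$ are arbitrary and not all zero. The function $f$ is non-decreasing, with $\log p\le f(p)\le0$ and $\nu:=-f(1/A)>0$.

This class contains the logarithm and linear agreement $f(p)=p-1$. It also covers the mean reward of any non-constant monotone lookup under a simulator that supplies $K$ peers at each state. That mean is a strictly increasing polynomial $g$, and we may take $f=(g-g(1))/\max g'$.

Write $W_t=\sum_{t\le j<T}w_j$ and
$$G=\lambda+2,\qquad L=\lceil G/\epsilon\rceil+\lceil1/\epsilon\rceil,\qquad\chi=2\epsilon G^2/\nu.$$
Call the steps *bounded* if $h_n\max_tw_t\le1/(2G)$ for all $n$.

**Theorem 4 (Exponential Decay Is Necessary).** *Let $\epsilon\le1/2$, $\chi<1$ and $T\ge L$. Run (3) on the reward (5), with arbitrary KL weights.*

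1. *If $W_{t+L}>\chi W_t$ for some $t$, there is an $\eta$-task with $\pi_n(\tau^*)\le1/e$ for all $n$. This holds for bounded steps, and for standardized steps with $h\le\sqrt\epsilon/7$.*
2. *For any weights, there is an $\eta$-task on which bounded steps give $\pi_n(\tau^*)\le1/e$ for all $n\le\chi^{2-T/L}/T$.*

For fixed $f$ and $A$, we have $\chi^{1/L}=\eta^{1-o(1)}$ as $\epsilon\to0$. Successful weights must therefore decay at essentially the rate $\eta$ per step, or faster. For the logarithm, the upper and lower bounds agree uniformly in the number of actions.

**Corollary 5 (Optimal Decay and Its Cost).** *Let $f=\log$ and $\theta_A=1+(\log\log A)/\lambda$. For each $\zeta\in(0,1)$ there is $\epsilon_0>0$ such that the following hold for all $\epsilon\le\epsilon_0$, all $A\ge2$, and all $T$ sufficiently large in terms of these.*

1. *Take $w_t=\gamma^t$, $b_n=0$, and standardized steps with $h\le\sqrt\epsilon/7$. If $\gamma\le\eta^{(1+\zeta)\theta_A}$, every $\eta$-task reaches pass@1 of $1-1/T$ in $\mathcal O(T)$ rounds. If $\eta^{(1-\zeta)\theta_A}\le\gamma\le1$, some $\eta$-task never exceeds $1/e$.*
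2. *Over all weights and bounded steps, the least number of rounds that guarantees pass@1 of $1/2$ on every $\eta$-task lies between $\eta^{-(1-\zeta)\theta_AT}$ and $\eta^{-(1+\zeta)\theta_AT}$.*

For fixed $A$ we have $\theta_A\to1$. With bounded steps, the factor $\eta^{-T}$ saved in group size thus returns as training time. Removing it takes both a discount and growing step sizes, and standardization supplies the growth.

## 5 CONCLUSION

In the tabular model, Process Coherence bootstraps from an exponentially small pass@1 without labels or a simulator, provided that its discount lies on the right side of the threshold $\gamma\approx\eta$. Equivalently, the reward's horizon $1/(1-\gamma)$ must be shorter than the base policy's mean time to its first error, $1/(1-\eta)$. Whether the same threshold governs clipped stochastic-gradient updates remains open.

## A LIMITATIONS

**(i) Update model.** Our results concern the exact tabular step (3) on one prompt. Theorem 1 includes the sampling noise of the consensus, but not clipping or shared parameters. We report no experiments.

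**(ii) Asymptotics.** The threshold is sharp in the exponent $\theta$ as $\eta\to1$, and we do not resolve $\theta=1$. The group size $\epsilon^{-5}$ is not optimized. Theorem 1(2) uses a large action set, while Theorem 4 applies to every $A\ge2$.

**(iii) Scope of the barrier.** Greedy decoding solves an $\eta$-task with $\eta>1/2$. Our lower bounds concern training on a scalar trajectory reward and are not information-theoretic. They do not cover methods that credit each action with its own step reward alone.

## B PROOFS

### B.1 TWO IDENTITIES

We consider only states in the support of $\pi_0$. For a state $s$ of length $t$, let $R_i(s)$ be the reward of its $t$ steps, and let $R_i^{\ge t}$ be the reward of the remaining steps. Define
$$F_n(s)=-\log\mathbb E_{\tau\sim\pi_0(\cdot\mid s)}\exp\Big(\sum_{i<n}\omega_{i,n}R_i^{\ge t}(\tau)\Big).$$
All step rewards are non-positive, so $F_n(s)\ge0$, with equality at terminal states. Summing the unrolled update over the continuations of $s$ gives
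$$\log\pi_n(s)=\log\pi_0(s)+\sum_{i<n}\omega_{i,n}R_i(s)-F_n(s)+F_n(s_0).\tag{6}$$

On the trap task at step $t$, put
$$q_n=\pi_n(\tau^\circ),\qquad Y_n=R_n(s_{t+1})-R_n(\tau^\circ),\qquad S_n=\sum_{i<n}\omega_{i,n}Y_i.$$
Since $\pi_n(s_{t+1})=1-q_n$, identity (6) yields
$$x_n:=\log\frac{1-q_n}{q_n}=\log\frac\eta\epsilon+S_n-F_n(s_{t+1}).\tag{7}$$
Using (6), (7) and the non-positivity of the later rewards,
$$S_n\le1\quad\Longrightarrow\quad q_n\ge\frac\epsilon e\quad\text{and}\quad\pi_n(s_j)\le\frac{e\,\eta^{j-t}}{\epsilon}\,q_n\quad(t<j\le T).\tag{8}$$

### B.2 SAMPLED CONSENSUS

In this subsection, constants depend only on $\theta$ and $B$, and $o(1)$ refers to $\epsilon\to0$, uniformly in $T$, $h$ and the task. Put
$$Q=B\log K=\mathcal O(\lambda),\qquad\Gamma=\frac Q{1-\gamma}=\Theta(\lambda/\epsilon),\qquad y=\frac{\epsilon^3}{h}\ge4\log T.$$
The schedule satisfies $\omega_{i,n}=h_i$ and $h_n=h(1+U_n)$. Let $\mathbb E_n$ denote expectation given the rounds before $n$.

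**Lemma 6 (Mean of the Lookup).** *Let $N\sim\mathrm{Bin}(K,P)$ and $X\mid N\sim\mathrm{Bin}(N,p)$. Then $\mathbb E\,c(X,N)$ is non-decreasing in $p$, and for $P,p>0$,*
$$|\mathbb E\,c(X,N)-\log p|\le\frac{2Q}{KPp}.$$

*Proof.* Monotonicity follows from (a). Given $N$, the bias is at most $2Q/((N+1)p)$. For $N\ge1$ this follows from (b). For $N=0$ it follows from $Q+\log(1/p)\le2Q/p$. Finally, $\mathbb E[1/(N+1)]\le1/((K+1)P)$. □

**Lemma 7 (Accumulated Noise).** *Let $Z_i\in[-\Gamma,\Gamma]$ be determined by rounds $0,\dots,i$, and let $0<w\le1$. For each $n$,*
$$\mathbb P\Big[\sum_{i<n}wh_i(Z_i-\mathbb E_iZ_i)>\frac{1+wU_n}{4}\Big]\le e^{-y}.$$

*Proof.* For $i<n$ we have $wh_i\le h(1+wU_n)$, so $\sum_{i<n}(wh_i)^2\le h(1+wU_n)^2$. The Azuma–Hoeffding inequality bounds the probability by $\exp(-1/(32\Gamma^2h))$, and $32\Gamma^2\le\epsilon^{-3}$ for small $\epsilon$. □

**Proof of Theorem 1(1).** Let $m$ be the largest integer with $\eta^m\ge e^4\epsilon$. Then $m\le\lambda/\epsilon$ and $\eta^m\le e^5\epsilon$. Since $\theta>1$,
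$$\Gamma\gamma^m=\mathcal O(\lambda\epsilon^{\theta-1})=o(1).\tag{9}$$

*The comparison.* For $t<T$, define
$$d_{t,n}=\log\frac{\pi_n(s_{t+m})}{\pi_n(s_t)-\pi_n(s_{t+1})},\qquad v_{t,n}=\gamma^tU_n,$$
with $d_{t,n}=\infty$ if the denominator vanishes. Then $d_{t,0}\ge4$. Set
$$Z_{t,n}=\sum_{j<\min(m,T-t)}\gamma^jc\big(N_n(s_{t+j+1}),N_n(s_{t+j})\big)-\Gamma\gamma^m-c\big(N_n(s_t)-N_n(s_{t+1}),N_n(s_t)\big).$$
By (a), $|Z_{t,n}|\le\Gamma$. Also by (a), the reward of any trajectory through $s_{t+m}$, minus that of any trajectory first erring at $t$, is at least $\gamma^tZ_{t,n}$. Hence
$$d_{t,n+1}\ge d_{t,n}+\gamma^th_nZ_{t,n}.\tag{10}$$
We will maintain the invariant
$$d_{t,n}\ge3+v_{t,n}\quad\text{for all }t<T.\tag{11}$$

*Reaching step $t$.* Put $\bar v=1/(16\Gamma)$, which is at least $\gamma^m$ by (9). Assume (11) in round $n$, and fix $t$ with $v_{t,n}\ge\bar v$. Write $P_i=\pi_n(s_i)$. The invariant gives $P_i-P_{i+1}\le e^{-v_{i,n}}P_{i+m}$. Summing over $r\le i<r+m$ shows that $P_{r+m}\ge P_r/(m+1)$ for every $r\ge0$.

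For $i\le t-2m$, we have $e^{-v_{i,n}}\le1/v_{i,n}\le\gamma^{t-i-m}$. These terms sum to at most $\gamma^m/(1-\gamma)\le1/2$. Thus $P_r\ge1/2$ for $r=\max(t-2m,0)$, and
$$P_{t+m}\ge P_{r+3m}\ge\frac1{2(m+1)^3}.$$

*Positive drift.* Let $\xi=2Q/(KP_{t+m})$, so that $m\xi=\mathcal O(\lambda^5\epsilon)=o(1)$. Since $\gamma^jc\ge c$, Lemma 6 shows that the sum in $Z_{t,n}$ has conditional mean at least $\log(P_{t+m}/P_t)-m\xi$.

The error probability at $s_t$ is at most $p=e^{-3}P_{t+m}/P_t$. By both parts of Lemma 6, the last lookup in $Z_{t,n}$ has mean at most $\log p+e^3\xi$. Therefore
$$\mathbb E_nZ_{t,n}\ge3-(m+e^3)\xi-\Gamma\gamma^m\ge2.\tag{12}$$

*Induction.* Let $n^*$ be the first $n$ with $U_n\ge2\gamma^{-T}\log T$. Since $1+U_n=(1+h)^n$ and $\epsilon T\ge T^{2/3}$, we have $n^*=\mathcal O(\epsilon T/h)$. Apply Lemma 7 to $-Z_{t,i}$ with $w=\gamma^t$, for all $t<T$ and $1\le n\le n^*$. The total failure probability is
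$$Tn^*e^{-y}=\mathcal O(T^2\epsilon^{-2}ye^{-y})=\mathcal O(T^{-4/3}\log T)\le1/T.$$

Suppose no failure occurs and (11) holds before round $n$. Rounds with $v_{t,i}<\bar v$ have total weight $\sum\gamma^th_i\le\bar v+h(1+\bar v)\le2\bar v$, and their drift is at least $-\Gamma$. All other rounds satisfy (12). Summing (10),
$$d_{t,n}\ge4+2v_{t,n}-2\bar v(\Gamma+2)-\tfrac14(1+v_{t,n})\ge3+v_{t,n}.$$
So (11) holds through round $n^*$. Summing the probabilities of a first error gives $1-\pi_{n^*}(\tau^*)\le T\exp(-\gamma^TU_{n^*})\le1/T$. □

**Proof of Theorem 1(2).** Put $\bar u=1/(16\lambda)$, and let $n_0$ be the first $n$ with $U_n\ge\bar u$. Then $U_{n_0}\le2\bar u$. Take the trap task at step $0$ with $A\ge e^6n_0K/\epsilon$.

*The valid branch loses its mass.* Let $k=\lceil(\lambda+6)/\epsilon\rceil$, so that $\eta^k\le e^{-6}\epsilon$ and $\eta^k=\Theta(\epsilon)$. Fix any realization of the rollouts, and divide the trajectories under $\pi_0(\cdot\mid s_1)$ into three sets.

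- Those with no error at steps $1,\dots,k$ have mass at most $e^{-6}\epsilon$.
- For each of the others, $a_{k+1}$ is uniform, so its prefix of length $k+2$ has mass at most $1/A$. Those whose prefix is visited before round $n_0$ have total mass at most $n_0K/A\le e^{-6}\epsilon$.
- The rest receive $c(0,0)\le-1$ at every step $j\ge k+2$, in every round before $n_0$.

The accumulated reward of each trajectory in the third set is at most
$$-\bar u\sum_{j=k+2}^{T-1}\gamma^j=-\Theta(\epsilon^{\theta-1}/\lambda)\le-\lambda-6,$$
because $\theta<1$. Later rounds add only non-positive rewards. Hence $e^{-F_n(s_1)}\le3e^{-6}\epsilon$ for $n\ge n_0$, and (7) gives
$$1-q_n\le e^{x_n}\le e^{S_n-4}\qquad(n\ge n_0).\tag{13}$$

*Drift.* Here $Y_n=c(N_n(s_1),K)-R_n(\tau^\circ)\in[-\Gamma,\Gamma]$. Suppose $S_n\le1$. By (8) and Lemma 6,
$$\mathbb E_nR_n(\tau^\circ)\ge\log q_n-\frac{2\Gamma}{Kq_n}=\log q_n-o(1).$$
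In particular $\mathbb E_nY_n\le2\lambda$. If also $n\ge n_0$, then $1-q_n\le e^{-3}$ by (13), and Lemma 6 gives
$$\mathbb E_nY_n\le-3-\log(1-e^{-3})+o(1)\le-2.\tag{14}$$

*Induction.* Apply Lemma 7 to $Y_i$ with $w=1$, for all $n\le M:=\lceil h^{-2}\rceil$. Note that $M\ge n_0$. Outside an event of probability $Me^{-y}$, induction gives, for $n\le M$,
$$S_n\le4\lambda\bar u-2\max(U_n-2\bar u,0)+\tfrac14(1+U_n)\le1-U_n.$$

For $n\ge M$, the bound $S_n\le1-U_n$ persists as long as every rollout equals $\tau^\circ$. Indeed, (14) evaluated at $q_n=1$ shows that such a group has $Y_n\le-2$. While the bound holds, (13) shows that round $n$ contains another rollout with probability at most $Ke^{-U_n}\le Ke^{-hn}$.

Using $K\le h^{-2}$, the total failure probability is at most
$$Me^{-y}+2Kh^{-1}e^{-1/h}\le4h^{-2}e^{-y}\le64\,T^{-2}\log^2T\le1/T.$$
Otherwise $S_n\le1$ for all $n$, and (8) with $j=T$ proves the claim. □

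### B.3 EXACT CONSENSUS

**Proof of Theorem 2.** First let $s'$ be any state, of length $r$. Since rewards are non-positive, multiplying the accumulated reward by $1-b_n$ can only increase it. Jensen's inequality therefore gives
$$F_{n+1}(s')\le F_n(s')-\log\mathbb E_{\pi_n(\cdot\mid s')}e^{h_nR_n^{\ge r}}\le F_n(s')+h_n\frac{\gamma^r\log A}{1-\gamma},\tag{15}$$
where we used that each conditional entropy is at most $\log A$.

Now fix $s$ and $a$ as in the statement, with $\pi_0(sa)>0$. Obtain $s'$ from $s$ by following valid actions of base probability at least $\eta$, for $m$ steps or until the trajectory ends. By (15), $F_n(s')\le\gamma^tHU_n$. This also holds if $s'$ is terminal, since then $F_n(s')=0$.

Let $d_n=\log(\pi_n(s')/\pi_n(sa))$, so that $d_0\ge D$. Log-probabilities are non-positive and $\gamma\le1$, so $R_i(s')-R_i(sa)\ge\gamma^td_i$. By (6) and $F_n(sa)\ge0$,
$$d_n\ge D+\gamma^t\Big(\sum_{i<n}\omega_{i,n}d_i-HU_n\Big).$$
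The step condition gives $u_n=U_n-\sum_{i<n}b_iu_i\ge(1-\Delta/(2D))U_n$. If $d_i\ge D$ for all $i<n$, then
$$d_n\ge D+\gamma^t(Du_n-HU_n)\ge D+\gamma^t\Delta U_n/2.$$
This closes the induction, and $\pi_n(a\mid s)\le e^{-d_n}$. □

**Proof of Corollary 3.** We may assume $\pi_0(\tau^*)<1$. Suppose the step condition holds before round $n$, and put $\rho_t=\exp(-\Delta\gamma^tU_n/2)$. At the last valid state where an error is possible, $d_n>0$ shows that $\tau^*$ has a strictly higher reward than the trajectories erring there. Hence $\sigma_n>0$.

For an upper bound on $\sigma_n$, use $p\log^2p\le\min\{1-p,3\sqrt p\}$. By Theorem 2, invalid states of length $t$ have total mass at most $A\sum_{i<t}\rho_i$, and each has $\sum_ap_a\log^2p_a\le A$. At $s_t$, that sum is at most $A\rho_t+3A\sqrt{\rho_t}$. Thus
$$\mathbb E_{\pi_n}\log^2\pi_n(a_t\mid\tau_t)\le4A^2\sum_{i\le t}\sqrt{\rho_i}.$$
Minkowski's inequality and comparison with an integral give
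$$\sigma_n\le\frac{2A}{1-\gamma}\sum_{i\ge0}\gamma^ie^{-\Delta\gamma^iU_n/8}\le\frac{2A}{(1-\gamma)^2}\int_0^1e^{-\Delta U_nz/8}\,dz\le\frac C{1+U_n}.$$

Hence $h_n\ge h(1+U_n)/C$, and so $bu_n\le\Delta h_n/(2D)$. By induction the step condition always holds, and $1+U_n\ge(1+h/C)^n$. The claim follows from
$$1-\pi_n(\tau^*)\le AT\exp(-\Delta\gamma^TU_n/2).\tag{16}$$
□

### B.4 THE BARRIER

**Proof of Theorem 4.** *Part (1).* Let $k=\lceil G/\epsilon\rceil$, so that $\eta^k\le e^{-G}=e^{-2}\epsilon$. Suppose $\nu W_{j+k+1}\le2G^2w_j$ for every $j$. Summing over $t\le j<t+\lceil1/\epsilon\rceil$ would give $W_{t+L}\le\chi W_t$ for every $t$, contrary to the hypothesis. So there is a step $t$ with
$$\nu W_{t+k+1}>2G^2w_t.\tag{17}$$

Take the trap task at this step. Its uniform subtrees remain uniform, because the reward is constant on each of them. A trajectory first erring at one of the steps $t+1,\dots,t+k$ therefore receives $-\nu W_{t+k+1}$ from the steps after $t+k$, in every round. Consequently
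$$e^{-F_n(s_{t+1})}\le e^{-G}+\exp(-\nu W_{t+k+1}u_n).\tag{18}$$
Since $f(1)=0$, we also have
$$S_{n+1}=(1-b_n)S_n+h_nw_t\big(f(1-q_n)-f(q_n)\big).\tag{19}$$

We prove $S_n\le\min\{1,Gw_tu_n\}$ by induction. By (8), this gives $\pi_n(\tau^*)\le\pi_n(s_{t+k+1})\le q_n/e$, as required.

Assume the bound at $n$. Then $-f(q_n)\le\log(e/\epsilon)\le G$, so (19) gives $S_{n+1}\le Gw_tu_{n+1}$. If $x_n\le0$, the last term of (19) is non-positive, and $S_{n+1}\le1$.

Suppose instead that $x_n>0$. Then $F_n(s_{t+1})<\lambda+1$ by (7). This forces $w_tu_n<1/(2G)$, since otherwise (17) and (18) would give $F_n(s_{t+1})\ge G-\log2>\lambda+1$. It now suffices to show $w_th_n\le1/(2G)$, for then $S_{n+1}\le Gw_tu_{n+1}\le1$.

Bounded steps satisfy this by definition. For standardized steps, note that $q_n<1/2$. The trajectories first erring at steps $t+1,\dots,t+k$ thus have mass at least $1-q_n-q_n/e\ge1/4$, and by (17) their rewards are below $-2Gw_t$. The trap has mass at least $\epsilon/e$ and reward at least $-Gw_t$. Hence $\sigma_n>0$ and $\sigma_n^2\ge\frac{\epsilon}{4e}G^2w_t^2$, which gives
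$$w_th_n\le\frac{2\sqrt e}{7G}<\frac1{2G}.$$

*Part (2).* By Part (1), we may assume $W_{t+L}\le\chi W_t$ for all $t$. Then $W_{T-L}\le\chi^{T/L-2}W_0$. Bounded steps satisfy $h_n\le T/(2GW_0)$. So $w_tu_n\le1/(2G)$ whenever $t\ge T-L$ and $n\le\chi^{2-T/L}/T$.

Take the task whose first $T-L$ actions are deterministic and valid. Let its last $L$ actions be independent and binary, each agreeing with $\tau^*$ with probability $\eta$. The update preserves product distributions. The log-odds of the valid action at step $t\ge T-L$ equal $\log(\eta/\epsilon)+S_n$, where $S_n$ obeys (19) with $q_n$ the error probability at that step.

The same induction gives $S_n\le Gw_tu_n\le1$ in the stated range of $n$. Each of the $L$ error probabilities therefore remains at least $\epsilon/e$. Since $L\ge3/\epsilon$, we obtain $\pi_n(\tau^*)\le(1-\epsilon/e)^L\le e^{-3/e}<1/e$. □

**Proof of Corollary 5.** Note that $(\log A)/\epsilon=e^{\lambda\theta_A}$, and that $\theta_A\ge1-o(1)$ uniformly in $A$.

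*Upper bounds.* Choose $m$ with $e^4\epsilon\le\eta^m\le e^5\epsilon$, and let $\gamma\le\eta^{(1+\zeta/2)\theta_A}$. For small $\epsilon$ we have $\gamma\le\eta$, $D\ge4$, and
$$H\le\exp\big(\theta_A[\lambda-(1+\zeta/2)(\lambda-5)]\big)\le1.$$
Thus $\Delta\ge3$, and Corollary 3 gives the first claim of Part (1). For Part (2), take $\gamma=\eta^{(1+\zeta/2)\theta_A}$, $h_n=1/(2G)$ and $b_n=0$. By Theorem 2, the bound (16) holds, so $\mathcal O(G\gamma^{-T}\log(2AT))$ rounds suffice. This is at most $\eta^{-(1+\zeta)\theta_AT}$ for large $T$.

*Lower bounds.* With $\nu=\log A$,
$$\log(1/\chi)=\lambda\theta_A-\log(2G^2),\qquad L\log(1/\eta)=\lambda+\mathcal O(1).$$
Hence $\chi^{1/L}\le\eta^{(1-\zeta/2)\theta_A}$ for small $\epsilon$, uniformly in $A$. Theorem 4(2) then gives the lower bound in Part (2). If $\eta^{(1-\zeta)\theta_A}\le\gamma\le1$, then $W_L/W_0\ge\gamma^L(1-L/T)>\chi$ for large $T$, and Theorem 4(1) completes Part (1). □
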